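# Estimability of functional partial canonical correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is given for the existence of a consistent estimator of any coordinate-free measure of dependence among Hilbert space valued Gaussian variables, in any coordinate-free model. The proof rests on a random change of bases that makes the law of a sample continuous, in total variation, under entrywise convergence of the correlation operators. Ordinary canonical correlations are always estimable, but partial ones are not. Their estimability is governed by the canonical correlations $a_k$ and $b_k$ between the conditioning process and each of the other two. If $\lim a_k\le a$ and $\lim b_k\le b$, the smallest asymptotic error that any estimator can guarantee is exactly $ab/2$. The exact condition for estimating a finite conditional mutual information is $\sum a_k^2b_k^2<\infty$.

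*Keywords:* Baire class; conditional mutual information; consistency; correlation operator; invariance

## 1. Introduction

Canonical correlation analysis (CCA) describes the dependence between two random vectors by quantities that do not involve a choice of coordinates. Partial canonical correlation analysis (PCCA) does the same after a third vector has been regressed out. Eubank and Hsing [6] extended CCA to stochastic processes. Huang and Renaut [10] extended PCCA and proposed estimating it from finitely many principal component scores. We ask which of these quantities can be estimated consistently by any method at all.

Let $X_1,\dots,X_N$ be mean zero random elements of a real, separable, infinite-dimensional Hilbert space $\mathcal H$. Assume that $\mathrm E\|X_i\|^2<\infty$ and that the covariance operators $S_i$ are injective. Write $M_i$ for the closed span in $L^2$ of the variables $\langle X_i,f\rangle$. This space is congruent to the reproducing kernel Hilbert space $\mathcal H(S_i)$ used in [10].

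Fix an orthonormal basis $(e_k)$ of $\mathcal H$. The Gram–Schmidt procedure turns $(\langle X_i,e_k\rangle)_k$ into an orthonormal basis $(\xi_{ik})_k$ of $M_i$. In these bases, the operators $C_{ij}$ and $Q$ of [10] are

$$C_{ij}=(\mathrm E\,\xi_{ik}\xi_{jl})_{k,l\ge1},\qquad Q=(C_{ij})_{i,j\le N}.$$

Thus $Q$ belongs to the set $\mathcal Q$ of nonnegative operators on $(\ell^2)^N$ with identity diagonal blocks. We give $\mathcal Q$ the topology of entrywise convergence. It is compact and metrizable, and it agrees with the weak operator topology because $\|Q\|\le N$.

Changing the bases replaces $Q$ by $Q^U=U^*QU$, where $U$ belongs to the group $\mathcal U$ of block diagonal orthogonal operators. A model $\mathcal M\subset\mathcal Q$ is *invariant* if it is closed under these changes. A parameter $\theta$ on $\mathcal M$ is *invariant* if $\theta(Q^U)=\theta(Q)$. Canonical and partial canonical correlations are invariant, as is every model defined by conditions on them. To define them without assuming compactness, we use the singular values

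$$s_k(A)=\sup_{\dim V=k}\ \min_{x\in V,\ \|x\|=1}\|Ax\|=\inf_{\operatorname{rank}F<k}\|A-F\|$$

of a bounded operator. They decrease to zero exactly when $A$ is compact.

Theorem 2.1 of [10] asserts that $C_{12}$ is always compact. This fails for correlated Brownian motions (Example 3.2), and we do not use it. The consistency theorems that we know impose additional conditions. Leurgans *et al.* [13] require smooth canonical weight functions, and Fukumizu *et al.* [7] require compactness. For conditional dependence, Fukumizu *et al.* [8] and Waghmare *et al.* [17] take the cross-correlation operators to be Hilbert–Schmidt.

In the negative direction, Lundborg *et al.* [14] show that no test of conditional independence for Gaussian functional data has power exceeding its size. That result concerns uniform error control and does not decide whether consistent estimators exist. Pointwise testability in nonparametric models is studied by Sutherland [16].

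General criteria for consistency go back to Le Cam and Schwartz [12], whose condition involves all measurable functions of a sample. More usable criteria involve the weak topology. Their necessity was proved by Dembo and Peres [4] under an integrability condition on densities, and by Boeken *et al.* [2] for tests based on measurements of finite precision. Neither restriction is satisfied here. The laws are typically mutually singular, a single path can reveal a parameter exactly, and the weak topology criterion is false in general (Example 2.2).

In Section 2 we prove that the criterion is nevertheless exact for every invariant problem, with no restriction on the estimator. In Section 3 we use it to determine when PCCA is possible. The construction behind these results is given in the Appendix.

## 2. Estimability

Let $P_Q$ be the law of a centered Gaussian array $(\xi_{ik})$ with covariance $Q$. Once the $S_i$ are fixed, the formula $X_i=\sum_k\xi_{ik}\mathrm E[\xi_{ik}X_i]$ recovers $X_i$ from its scores, and its coefficients depend only on $S_i$. Hence every $Q\in\mathcal Q$ can be combined with any prescribed $S_i$. A sample from $P_Q$ amounts to observing whole Gaussian paths, without noise and with known marginal laws.

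We take parameters and estimators to have values in $[0,1]$. Values in $[0,\infty]$ are handled through $x\mapsto x/(1+x)$. Say that $\theta$ is *estimable within $\varepsilon$* on $\mathcal M$ if there are measurable functions $T_n$ of $n$ independent observations such that

$$P_Q^n\{|T_n-\theta(Q)|>\varepsilon+\delta\}\to0\qquad\text{for every }Q\in\mathcal M\text{ and }\delta>0 .$$

When $\varepsilon=0$ we say that $\theta$ is *estimable*. No rate and no uniformity in $Q$ are required.

Our main tool is the following theorem, proved in the Appendix.

**Theorem 2.1.** *There is a random element $U$ of $\mathcal U$ such that, for every $n$, the mixture*

$$\mu^n(Q)=\mathrm E\,P^n_{Q^U}$$

*is a continuous function of $Q\in\mathcal Q$ in total variation.*

One distribution for $U$ serves all sample sizes and all $Q$, including those with perfect correlations. Averaging over a group is the idea of the Hunt–Stein theorem, and mixtures are a classical route to lower bounds (Kraft [11]; see also [14]). What is new is the continuity. It yields the following characterization.

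**Theorem 2.2.** *Let $\theta$ be an invariant parameter on an invariant model $\mathcal M$, and let $\varepsilon\ge0$. The following are equivalent.*

*(a) The parameter $\theta$ is estimable within $\varepsilon$ on $\mathcal M$.*

*(b) There are continuous functions $f_m:\mathcal Q\to[0,1]$ with $\limsup_m|f_m(Q)-\theta(Q)|\le\varepsilon$ for all $Q\in\mathcal M$.*

*(c) There are Borel functions $T_n$ of the sample covariance operator such that $\limsup_n|T_n-\theta(Q)|\le\varepsilon$ almost surely whenever $X=(X_1,\dots,X_N)$ has $Q\in\mathcal M$ and $\mathrm E\|X\|^q<\infty$ for some $q>2$. Here $X$ need not be Gaussian, and the $S_i$ are unknown.*

In particular, an invariant parameter is estimable if and only if it is a pointwise limit of continuous functions, that is, of the first Baire class.

*Proof.* Assume (a) and put $f_n(Q)=\int T_n\,d\mu^n(Q)$. These functions are continuous by Theorem 2.1. For $Q\in\mathcal M$ and each value of $U$, invariance gives

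$$\limsup_n\Bigl|\int T_n\,dP^n_{Q^U}-\theta(Q)\Bigr|\le\varepsilon .$$

Averaging over $U$ and applying Fatou's lemma proves (b).

The passage from (b) to (c) is a shrinking neighborhood argument of the kind used in [4]. Let $\mathcal S$ be the set of covariance operators on $\mathcal H^N$ with injective diagonal blocks, equipped with the Hilbert–Schmidt metric. Each entry of $Q$ is a continuous function of finitely many covariances, so $S\mapsto Q(S)$ is continuous on $\mathcal S$.

The Marcinkiewicz–Zygmund law in Hilbert space [3] says that sums of i.i.d. centered elements with a finite $r$th moment, $1<r<2$, are almost surely $o(n^{1/r})$. Applied to $X\otimes X-S$, it shows that the sample covariance $\hat S_n$ satisfies $\|\hat S_n-S\|=o(1/\log n)$ almost surely.

For $n\ge2$, let $\mathcal B_n$ be the nonempty set of $S'\in\mathcal S$ with $\|S'-\hat S_n\|<1/\log n$. Let $m_n$ be the largest $m\le n$ for which $f_m(Q(\cdot))$ has oscillation at most $1/m$ on $\mathcal B_n$, and define

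$$T_n=\sup_{S'\in\mathcal B_n}f_{m_n}(Q(S')).$$

Suprema and infima over open balls are semicontinuous in the center, so $T_n$ is Borel. Almost surely, $\mathcal B_n$ eventually contains $S$, and its diameter tends to zero. Continuity of each $f_m$ then gives $m_n\to\infty$, and eventually $|T_n-f_{m_n}(Q)|\le1/m_n$. This proves (c). Finally, (c) contains (a) as a special case. ∎

The criterion has a more concrete form when the model includes the classical multivariate one. Call $Q$ *regular* if it has a bounded inverse. Let $\Pi_m$ project onto the first $m$ coordinates of every block, and set

$$Q^{[m]}=\Pi_mQ\Pi_m+I-\Pi_m .$$

When $(e_k)$ is the ordered eigenbasis of every $S_i$, this amounts to retaining $m$ standardized principal component scores of each process. Call a model *full* if it is invariant, consists of regular operators, and contains every regular $Q$ that equals $Q^{[m]}$ for some $m$.

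**Theorem 2.3.** *Let $\theta$ be an invariant parameter on a full model $\mathcal M$. Suppose that, for each $m$, it is continuous on the set of regular $Q$ with $Q=Q^{[m]}$. Then $\theta$ is estimable on $\mathcal M$ if and only if $\theta(Q^{[m]})\to\theta(Q)$ for every $Q\in\mathcal M$.*

Thus, if truncation fails somewhere in a full model, so does every other method.

*Proof.* Define

$$f_m(Q)=\min\{1,m\lambda_{\min}(Q^{[m]})\}\,\theta(Q^{[m]}),\tag{2.1}$$

with value zero when $Q^{[m]}$ is singular. This function is continuous on $\mathcal Q$, and it equals $\theta(Q^{[m]})$ once $m\ge\|Q^{-1}\|$. Sufficiency follows from Theorem 2.2.

Conversely, let continuous functions $f_n$ converge to $\theta$ on $\mathcal M$. Suppose that $|\theta(Q^{[m]})-\theta(Q)|>\delta$ for some $Q\in\mathcal M$, some $\delta>0$ and infinitely many $m$. The group $\mathcal U$ is Polish in the strong operator topology, and the sets

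$$O_r=\{U:|f_n(Q^U)-\theta(Q)|>\delta\text{ for some }n\ge r\}$$

are open. We show that they are dense.

Any nonempty open subset of $\mathcal U$ contains an element $W$ that moves only finitely many basis vectors. For all large $m$, it also contains every $U$ with $U\Pi_m=W\Pi_m$. Choose such an $m$ so that $W$ fixes all later coordinates and $|\theta(Q^{[m]})-\theta(Q)|>\delta$. Put $\tilde Q=Q^W$. Invariance gives $\theta(\tilde Q^{[m]})=\theta(Q^{[m]})$, so

$$|f_n(\tilde Q^{[m]})-\theta(Q)|>\delta\quad\text{for some }n\ge r.$$

Every row of $\tilde Q$ tends to zero. We may therefore select, one at a time, $l$ further coordinates in each block whose correlations with the first $m$ coordinates of every block, and with each other, are below $1/l$ in absolute value. Let $V_l\in\mathcal U$ be a permutation that fixes the first $m$ coordinates of each block and sends the next $l$ to the selected ones. Then $\tilde Q^{V_l}\to\tilde Q^{[m]}$ as $l\to\infty$. For large $l$, the element $WV_l$ lies in both $O_r$ and the given open set.

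By Baire's theorem, some $U$ belongs to every $O_r$. This contradicts $f_n(Q^U)\to\theta(Q)$. ∎

The first example below treats ordinary CCA. The other two show that neither invariance nor the moment condition can be dropped from Theorem 2.2.

**Example 2.1.** The $k$th canonical correlation $s_k(C_{12})$ is the increasing limit of the $k$th singular values of the upper left corners of $C_{12}$. It is therefore estimable on all of $\mathcal Q$, without compactness or regularity.

**Example 2.2.** Let $N=2$, and let $C_{12}$ be diagonal with entries $c_k\in\{0,1/2\}$. Consider $\theta=\limsup_j j^{-2}\sum_{k\le j^2}c_k$. By the strong law, a single observation determines $\theta$ through the products $\xi_{1k}\xi_{2k}$. Yet $\theta$ takes both values $0$ and $1/2$ on dense subsets of this compact model. It has no point of continuity, so it is not a pointwise limit of continuous functions.

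**Example 2.3.** Under $\mathrm E\|X\|^2<\infty$ alone, even the first ordinary canonical correlation has no consistent estimator. The argument uses rare events, as in Bahadur and Savage [1]. Take independent standard normal $g_{ik}$ and, independently of them, independent symmetric $\eta_j$ with variance one and $P(\eta_j\ne0)=\delta_j$. Put

$$X_i=\sum_k2^{-k}\bigl(g_{ik}+\eta_{2k-1}+(-1)^i\eta_{2k}\bigr)e_k,\qquad i=1,2.$$

These processes are uncorrelated. Setting $\eta_j=0$ for $j\ge2k$ gives a pair $X^{(k)}$ whose only nonzero canonical correlation is $1/2$.

Suppose $T_n$ is always consistent, and start with $\delta_1=1$. Recursively choose $n_k>n_{k-1}$ so that $P(T_{n_k}>1/4)\ge3/4$ under $X^{(k)}$, and then set $\delta_j=2^{-j-1}/n_k$ for $j=2k,2k+1$. Samples of size $n_k$ from $X$ and $X^{(k)}$ coincide with probability at least $3/4$. Hence $P(T_{n_k}>1/4)\ge1/2$ under $X$ for every $k$, a contradiction.

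## 3. PCCA

Now let $N=3$ and let $Q$ be regular, so that $M_1+M_2+M_3$ is a topological direct sum. For $i=2,3$, put $L_i=(M_1+M_i)\cap M_1^\perp$. As in Sunder [15] and in [10], there are bounded operators $B_i:L_i\to M_1$ with

$$M_i=\{z+B_iz:z\in L_i\}.$$

Let $R:L_3\to L_2$ be the restriction of the orthogonal projection onto $L_2$. The partial canonical correlations of $X_2$ and $X_3$ given $X_1$ are $\rho_k=s_k(R)$, and regularity gives $\rho_1<1$. For Gaussian processes, the conditional mutual information is

$$\mathcal I=-\tfrac12\sum_k\log(1-\rho_k^2).$$

Write $a_k=s_k(C_{12})$ and $b_k=s_k(C_{13})$, with limits $a_\infty$ and $b_\infty$. Up to unitary factors, $C_{1i}$ equals $B_i(I+B_i^*B_i)^{-1/2}$. Therefore

$$a_k=\frac{s_k(B_2)}{\sqrt{1+s_k(B_2)^2}},\qquad b_k=\frac{s_k(B_3)}{\sqrt{1+s_k(B_3)^2}}.\tag{3.1}$$

The next theorem shows that only the products $a_kb_k$ matter.

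**Theorem 3.1.** *Let $\mathcal M$ be any full model.*

*(i) For $1\le p<\infty$, the parameter $\sum_k\rho_k^p\in[0,\infty]$ is estimable on $\mathcal M$ if and only if $\sum_k(a_kb_k)^p<\infty$ at every $Q\in\mathcal M$ for which $\sum_k\rho_k^p<\infty$.*

*(ii) The parameter $\mathcal I$ is estimable on $\mathcal M$ if and only if $\sum_ka_k^2b_k^2<\infty$ at every $Q\in\mathcal M$ for which $\mathcal I<\infty$.*

*(iii) Suppose that $R$ is compact throughout $\mathcal M$. Then all the $\rho_k$ are estimable on $\mathcal M$ if and only if $a_kb_k\to0$ at every $Q\in\mathcal M$.*

The proof needs two lemmas. Write $\rho_k^{[m]}=\rho_k(Q^{[m]})$ and $E_i^m=\operatorname{span}(\xi_{i1},\dots,\xi_{im})$. The $\rho_k^{[m]}$ are the partial canonical correlations of $E_2^m$ and $E_3^m$ given $E_1^m$, followed by zeros.

**Lemma 3.1.** *For regular $Q$ and every $k$,*

$$\rho_k\le\liminf_m\rho_k^{[m]}\le\limsup_m\rho_k^{[m]}\le\rho_k+a_\infty b_\infty .\tag{3.2}$$

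*Let $1\le p<\infty$. If $\sum\rho_k^p=\infty$ or $\sum(a_kb_k)^p<\infty$, then $\sum_k(\rho_k^{[m]})^p\to\sum_k\rho_k^p$.*

*Proof.* Let $F_i^m$ be the space of residuals of $E_i^m$ after regression on $E_1^m$. For $z\in L_i$, project $z+B_iz$ onto $E_i^m$ and take the residual. The resulting elements of $F_i^m$ converge to $z$. Approximating bases of $k$-dimensional subspaces of $L_2$ and $L_3$ in this way gives the first inequality in (3.2).

Let $P_m$ project $M_1$ onto $M_1\cap(E_1^m)^\perp$. Then $F_i^m$ is contained in $\{z+P_mB_iz:z\in L_i\}$. Define the contractions $D_i=(I+B_i^*P_mB_i)^{-1/2}$. The map $(I+P_mB_i)D_i$ is an isometry of $L_i$ onto this larger space. Hence $\rho_k^{[m]}\le s_k(R_m)$, where

$$R_m=D_2RD_3+(P_mB_2D_2)^*(P_mB_3D_3).\tag{3.3}$$

Since $P_m\to0$ strongly, finite rank approximation gives $\limsup_m\|P_mB_i\|\le\lim_js_j(B_i)$. Also $\|P_mB_iD_i\|=\beta/\sqrt{1+\beta^2}$ for $\beta=\|P_mB_i\|$. By (3.1), the norm of the last term in (3.3) has upper limit at most $a_\infty b_\infty$. This completes (3.2).

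Fatou's lemma now gives $\liminf_m\sum_k(\rho_k^{[m]})^p\ge\sum_k\rho_k^p$, which settles the case of an infinite sum. Suppose instead that $\sum(a_kb_k)^p<\infty$. Horn's inequality [9] states that

$$\sum_k s_k(AB)^p\le\sum_k s_k(A)^ps_k(B)^p.$$

It extends from matrices to bounded operators by finite rank compression and Fatou's lemma. In Schatten norms, (3.3) therefore yields

$$\|R_m\|_p\le\|R\|_p+\Bigl(\sum_ks_k(P_mB_2)^p\,s_k(P_mB_3)^p\Bigr)^{1/p}.$$

By (3.1), the summands are dominated by a constant multiple of $(a_kb_k)^p$. Each tends to zero, because $a_\infty b_\infty=0$ makes one of the $B_i$ compact. Dominated convergence finishes the proof. ∎

The second lemma shows that correlations of order $a_kb_k$ can be created in every regular triple, whatever the relative position of $B_2$ and $B_3$.

**Lemma 3.2.** *Let $Q$ be regular, with $a_kb_k>0$ for all $k$. Let $G_i\subset M_i$ be finite-dimensional, and put $g=\dim G_1$. For each $K$ there are subspaces $G_i\subset E_i\subset M_i$ of equal finite dimension such that the partial canonical correlations $\sigma_k$ of $E_2$ and $E_3$ given $E_1$ satisfy*

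$$\sigma_k\ge a_{g+4k}\,b_{g+4k}/9,\qquad k\le K .$$

*Proof.* Choose unit vectors $z_1,z_1',z_2,z_2',\dots$ in turn, with $z_k\in L_2$ and $z_k'\in L_3$. Require these vectors to be mutually orthogonal. Also require the vectors $x_k=B_2z_k$ and $y_k=B_3z_k'$ to be mutually orthogonal and orthogonal to $G_1$. Each choice with index $k$ is subject to fewer than $g+4k$ linear constraints. By the definition of singular values and (3.1), we can arrange that

$$\|x_k\|\ge a_{g+4k}/2,\qquad\|y_k\|\ge b_{g+4k}/2 .$$

Put $w_k^\pm=(x_k/\|x_k\|\pm y_k/\|y_k\|)/\sqrt2$. Form $E_1,E_2,E_3$ by adjoining to $G_1,G_2,G_3$, respectively, the vectors $w_k^-$, $z_k+x_k$ and $z_k'+y_k$ for $k\le K$. Equalize the dimensions by adjoining more vectors, taking those for $E_1$ orthogonal to $G_1$ and to all the $x_k$ and $y_k$.

After regression on $E_1$, the residuals of $z_k+x_k$ and $z_k'+y_k$ are

$$z_k+\|x_k\|w_k^+/\sqrt2\qquad\text{and}\qquad z_k'+\|y_k\|w_k^+/\sqrt2 .$$

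Pairs with different indices are orthogonal. The $k$th pair has correlation $\phi(\|x_k\|)\phi(\|y_k\|)$, where $\phi(s)=s/\sqrt{2+s^2}$. The function $\phi$ is increasing, and $\phi(s/2)\ge s/3$ on $[0,1]$. Since $a_{g+4k}b_{g+4k}$ is nonincreasing in $k$, the result follows. ∎

*Proof of Theorem 3.1.* All the parameters satisfy the continuity assumption of Theorem 2.3. Sufficiency in (i) and (iii) then follows from Lemma 3.1.

For (ii), note that $\mathcal I<\infty$ exactly when $\sum\rho_k^2<\infty$. If $\mathcal I=\infty$, then $\mathcal I(Q^{[m]})\to\infty$ by (3.2) and Fatou's lemma. Otherwise, the hypothesis and Lemma 3.1 give $\rho_k^{[m]}\to\rho_k$ for each $k$, together with convergence of the sums of squares. Since $\rho_1^{[m]}\to\rho_1<1$, there is a constant $c$ such that

$$-\log\bigl(1-(\rho_k^{[m]})^2\bigr)\le c\,(\rho_k^{[m]})^2$$

for all $k$ and all large $m$. Generalized dominated convergence gives $\mathcal I(Q^{[m]})\to\mathcal I(Q)$.

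For necessity, take $Q\in\mathcal M$ violating the stated condition, and apply Lemma 3.2 repeatedly. At stage $j$, let $G_i$ be spanned by the previous $E_i$ and by $\xi_{i1},\dots,\xi_{ij}$. This produces increasing subspaces, of dimensions $m_j$, with dense union in each $M_i$. Orthonormal bases adapted to them define an operator $Q^U\in\mathcal M$. Its truncation at $m_j$ has the partial canonical correlations $\sigma_k$ of stage $j$.

In (i), monotonicity and $\sum(a_kb_k)^p=\infty$ imply $\sum_k(a_{g+4k}b_{g+4k})^p=\infty$ for every $g$. Choose $K$ at stage $j$ so that $\sum_k\sigma_k^p\ge j$. The truncated parameter is then unbounded, although the true value is finite. The same choice with $p=2$ works for (ii), because $-\log(1-x^2)\ge x^2$.

In (iii), take $K=j$. For each fixed $k$ we then have $\sigma_k\ge a_\infty b_\infty/9>0$ at all late stages, and this bound exceeds $\rho_k$ when $k$ is large. In each case Theorem 2.3 rules out a consistent estimator. ∎

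When consistency is impossible, Theorem 2.2 still determines the best attainable accuracy.

**Theorem 3.2.** *Fix $a,b\in[0,1)$ and $k\ge1$. On the model of regular $Q$ with $a_\infty\le a$ and $b_\infty\le b$, the parameter $\rho_k$ is estimable within $\varepsilon$ if and only if $\varepsilon\ge ab/2$.*

*The same holds on the smaller model in which $\|C_{12}\|\le a$, $\|C_{13}\|\le b$, and the partial canonical correlations are either all zero or all equal to $ab$.*

Letting $a,b\to1$ shows that, over all regular Gaussian triples, no estimator has a better guaranteed asymptotic error than the constant $1/2$.

*Proof.* Take $f_m$ from (2.1) with $\theta=\rho_k$. By (3.2), the functions $(f_m-ab/2)_+$ satisfy Theorem 2.2(b) with $\varepsilon=ab/2$ on the larger model.

For the lower bound, assume $ab>0$. Let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. Take independent standard normal variables $\eta_{tlj},\zeta_{tl},\zeta'_{tl}$, with $t,l\in\mathbb N$ and $j\in\bar{\mathbb N}$. For $\omega\in\bar{\mathbb N}^{\mathbb N}$, define $Q_\omega$ by listing, in fixed orders, the scores

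$$\begin{aligned}
\xi_{1,(t,l,j)}&=\eta_{tlj}\qquad(j<\infty),\\
\xi_{2,(t,l)}&=a\,\eta_{tl\omega_t}+\sqrt{1-a^2}\,\zeta_{tl},\\
\xi_{3,(t,l)}&=b\,\eta_{tl\omega_t}+\sqrt{1-b^2}\,\zeta'_{tl}.
\end{aligned}$$

Each entry of $Q_\omega$ is either constant or a multiple of $\mathbf 1\{\omega_t=j\}$ with $j$ finite. Hence $\omega\mapsto Q_\omega$ is continuous. The operator $Q_\omega$ is regular, being a direct sum of copies of finitely many nonsingular matrices.

If every $\omega_t$ is finite, all partial canonical correlations vanish. Otherwise they all equal $ab$. Thus $Q_\omega$ belongs to the smaller model, which is invariant. Both kinds of $\omega$ are dense in the compact space $\bar{\mathbb N}^{\mathbb N}$.

Suppose Theorem 2.2(b) held on this model with $\varepsilon<ab/2$. The closed sets

$$\{\omega:f_m(Q_\omega)\le ab/2\text{ for all }m\ge r\},\qquad\{\omega:f_m(Q_\omega)\ge ab/2\text{ for all }m\ge r\},$$

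for $r\ge1$, would then cover the space. Each contains points of only one kind, so each has empty interior. This contradicts Baire's theorem. ∎

**Example 3.1.** Consider all regular triples with $a_k=O(k^{-\alpha})$ and $b_k=O(k^{-\beta})$, where $\alpha,\beta>0$. Every $\rho_k$ is estimable, by (3.2) and Theorem 2.3. The model contains conditionally independent triples with exactly these orders of decay. Hence $\sum\rho_k^2$ and $\mathcal I$ are estimable if and only if

$$\alpha+\beta>1/2 .$$

Similarly, on the model of regular triples with $C_{12}$ and $C_{13}$ in the Schatten class of order $q$, these two parameters are estimable if and only if $q\le4$. The Hilbert–Schmidt assumption used in [8] for a closely related dependence measure corresponds to $q=2$.

**Example 3.2.** Let $W_1,W_2,W_3$ be independent Brownian motions on $[0,1]$, let $0<a,b<1$, and set

$$X_1=W_1,\qquad X_2=aW_1+\sqrt{1-a^2}\,W_2,\qquad X_3=bW_1+\sqrt{1-b^2}\,W_3 .$$

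Here $C_{12}=aI$, $C_{13}=bI$ and $C_{23}=abI$. The operator $Q$ is regular and $R=0$, but no $C_{ij}$ is compact. Quadratic covariation recovers $a$ and $b$ from a single observation. Nevertheless, the proof of Theorem 3.1(iii) shows that $\rho_1$ is not estimable on any full model containing this triple.

## 4. Summary

For coordinate-free questions about Gaussian functional data, exact observation of the paths and knowledge of the marginal laws do not enlarge the class of estimable parameters. Whatever is estimable can be estimated from the sample covariance operator. Normality can then be replaced by a moment of order greater than two. In PCCA, the obstruction is measured by the products $a_kb_k$.

The estimators constructed here establish existence and come with no rates. The negative results concern invariant models. They do not apply to models that tie the dependence to particular bases, for example through smoothness of the regression operators. They show that, in a model containing the classical multivariate one, an assumption of that kind is needed whenever the product conditions fail.

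## Technical Appendix

We prove Theorem 2.1. Total variation distance means the largest difference between the probabilities of an event. We first record a version of the classical normal approximation to the coordinates of a random point on a sphere (see Diaconis and Freedman [5]).

**Lemma A.1.** *Let $W$ be an $n\times d$ standard Gaussian matrix. Let $u$ be uniform on the unit sphere of $\mathbb R^d$ and let $y$ be standard normal in $\mathbb R^n$, with $W,u,y$ independent. For fixed $n$, the total variation distance $\kappa(n,d)$ between the laws of $(W,Wu)$ and $(W,y)$ tends to zero as $d\to\infty$.*

*Proof.* Put $A=WW^T$. For $d>n$, the conditional density of $Wu$ given $W$ is

$$x\mapsto\frac{\Gamma(d/2)}{\pi^{n/2}\,\Gamma((d-n)/2)\,(\det A)^{1/2}}\,\bigl(1-x^TA^{-1}x\bigr)^{(d-n-2)/2}$$

on the set $\{x^TA^{-1}x<1\}$. Realize $W$ as the first $d$ columns of an infinite array. Then $A/d\to I$ almost surely, so this density converges pointwise to the standard normal density. Apply Scheffé's lemma and then dominated convergence. ∎

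*Proof of Theorem 2.1.* We build $U$ by a back-and-forth construction. Half of the steps place a variable in a direction too diffuse to be found. The other half fill a direction with a variable that is almost independent of those placed before it.

*Construction.* We choose orthonormal sequences $(u_t)$ and $(v_t)$ in $(\ell^2)^N$, with $u_t$ and $v_t$ both supported in a block $i(t)$. Each step is of kind I or kind II. The schedule is deterministic, and every combination of block and kind occurs infinitely often.

Let $\gamma$ be a centered Gaussian measure on $\ell^2$ with injective covariance. Let $d_t\ge t$ be integers to be specified. If $F$ is the span of the earlier members of one sequence in block $i(t)$, its next member is obtained by one of two draws.

- A *spanning draw* is the normalized projection onto $F^\perp$ of a fresh sample from $\gamma$.
- A *diffuse draw* is uniform on the unit sphere of a $d_t$-dimensional subspace $D\subset F^\perp$. We choose $D$ measurably by continuing Gram–Schmidt from $F$ along the standard basis of the block.

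At a step of kind I, $v_t$ is a spanning draw and $u_t$ is a diffuse draw. At a step of kind II, the roles are reversed. The two draws are conditionally independent given the earlier steps.

An infinite sample from $\gamma$ is almost surely dense in $\ell^2$. Both sequences are therefore orthonormal bases, and $Uu_t=v_t$ defines a random element of $\mathcal U$.

Fix $Q$. Let $J_t$ project onto $\operatorname{span}(u_1,\dots,u_t)$, and put

$$Q_t=J_tQ^UJ_t+I-J_t,\qquad\Sigma_t=(\langle v_s,Qv_{s'}\rangle)_{s,s'\le t},\qquad\mu_t^n(Q)=\mathrm E\,P_{Q_t}^n .$$

The operator $Q_t\in\mathcal Q$ depends only on the first $t$ steps. An observation from $P_{Q_t}$ has coordinates $(y_1,\dots,y_t)\sim\mathcal N(0,\Sigma_t)$ along $u_1,\dots,u_t$, and independent white noise on their orthogonal complement. We now bound the distance between $\mu_t^n(Q)$ and $\mu_{t-1}^n(Q)$.

*A step of kind I.* Condition on the earlier steps and on $v_t$, which fixes $\Sigma_t$. In a sample of size $n$, let $Y$ be the $n\times(t-1)$ matrix of coordinates along $u_1,\dots,u_{t-1}$. Let $W$ be the $n\times d_t$ matrix of coordinates in the subspace $D$ from which $u_t$ is drawn. The remaining coordinates are independent white noise under both laws.

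Under $Q_{t-1}$, the matrix $W$ is standard Gaussian and independent of $Y$. Under $Q_t$, we can write

$$W=W_0+(y-W_0u_t)u_t^T .$$

Here $(Y,y)$ has independent $\mathcal N(0,\Sigma_t)$ rows, $W_0$ is standard Gaussian, and $(Y,y)$, $W_0$ and $u_t$ are independent.

The vector $y$ is standard normal, so $W$ is standard Gaussian given $u_t$, and $y=Wu_t$. Moreover, $Y$ and $W$ are conditionally independent given $y$. The two laws of $(Y,W)$ are thus obtained from the two laws in Lemma A.1 by the same Markov kernel, namely sampling $Y$ given $y$. Their distance is at most $\kappa(n,d_t)$, whatever $Q$ is.

*A step of kind II.* Condition on the earlier steps and on $u_t$. Let $Z$ be a centered Gaussian process on $(\ell^2)^N$ with covariance $Q$. It acts as an isometry on each block. Let $r$ be the norm of the projection of $Z(v_t)$ onto the span of $Z(v_1),\dots,Z(v_{t-1})$. That span has dimension below $t$, and $v_t$ is uniform in a $d_t$-dimensional subspace. Therefore

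$$\mathrm E\,r^2\le t/d_t .$$

Given $v_t$, the Kullback–Leibler divergence of $P^n_{Q_t}$ from $P^n_{Q_{t-1}}$ is $-\frac n2\log(1-r^2)$. If $r^2\le1/2$, Pinsker's inequality bounds their distance by $\sqrt{2n}\,r$. If $r^2>1/2$, the same bound is trivial. After averaging, the distance is at most $\sqrt{2nt/d_t}$, again for every $Q$.

*Passage to the limit.* Choose $d_t$ so large that both bounds are at most $2^{-t}$ for all $n\le t$. For each $n$, the measures $\mu_t^n(Q)$ then converge in total variation, uniformly in $Q$. Since $J_t\to I$ strongly, $Q_t\to Q^U$ entrywise. The finite-dimensional distributions therefore identify the limit as $\mu^n(Q)$.

It remains to prove that each $\mu_t^n$ is continuous. Fix $Q$. At step $s$, consider the vectors $v$ in block $i(s)$ for which $Z(v)$ lies in the span of $Z(v_1),\dots,Z(v_{s-1})$. They form a subspace of dimension less than $s$. A diffuse draw avoids it almost surely because $d_s\ge s$. A spanning draw avoids it because finite-dimensional subspaces are $\gamma$-null. Hence $\Sigma_t$ is almost surely nonsingular.

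If $Q^{(j)}\to Q$ in $\mathcal Q$, the corresponding matrices $\Sigma_t^{(j)}$ converge to $\Sigma_t$ for every realization of the construction. Normal laws are continuous in total variation at a nonsingular covariance matrix. Dominated convergence gives $\mu_t^n(Q^{(j)})\to\mu_t^n(Q)$ in total variation. Thus $\mu^n$ is a uniform limit of continuous maps and is itself continuous. ∎
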